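# Strict Cost Shares without Sensitivity Analysis: A Short Proof for Multicommodity Rent-or-Buy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Gupta, Kumar, Pál, and Roughgarden that random sampling, combined with a primal-dual Steiner forest subroutine, approximates the multicommodity rent-or-buy problem within a factor of $4+2\sqrt2\approx 6.83$ in expectation. Our subroutine is theirs with a simpler rule for deactivating terminals. Our proof gives the factor 5, matching the later bound of Fleischer, Könemann, Leonardi, and Schäfer.

Both of those analyses track how a primal-dual execution changes when one demand pair is removed. Ours never compares two executions. We read the cost shares off a walk around an optimal forest, and their strictness follows from one inequality, proved by an induction with three short cases.

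## 1 Introduction

The Sample-Augment algorithm of Gupta, Kumar, Pál, and Roughgarden [7] buys a Steiner forest for a random sample of the demand pairs and rents paths for the others. Its analysis reduces to a deterministic property of the Steiner forest subroutine, called *strictness*. For each pair, measure the cost of connecting it given the forest built for all the other pairs. These costs must sum to a constant times the cost of an optimal forest.

Strictness is the hard part of [7], because removing one pair can change the course of a primal-dual algorithm considerably. We show that this change need not be understood at all. It is enough that each execution, taken alone, leaves its groups of terminals far apart.

### 1.1 Two Network Design Problems

Let $G=(V,E)$ be an undirected graph with nonnegative edge costs $c$. We write $d$ for shortest-path distance in $G$, and $d_{G/F}$ for distance after the edge set $F$ is contracted.

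**Problem 1.1 (Multicommodity Rent-or-Buy)** An MRoB instance consists of $G$, demand pairs $(s_i,t_i)$ with weights $w_i\ge0$, and a parameter $M>0$. Pair $i$ must route $w_i$ units of flow. An edge $e$ can be rented for $c_e$ per unit of flow, or bought for $Mc_e$ and used freely. Once the bought set $F$ is fixed, it is optimal to rent along shortest paths of $G/F$. The goal is therefore to minimize
$$M\,c(F)+\sum_i w_i\,d_{G/F}(s_i,t_i).$$
We denote the minimum by $OPT_{MRoB}$.

**Problem 1.2 (Steiner Forest)** Given $G$ and a set $S$ of demand pairs, find a cheapest edge set that connects the two ends of every pair in $S$. We denote its cost by $OPT(S)$.

The ends of the pairs are called *terminals*. Ends of different pairs count as different terminals even if they occupy the same vertex. The *length* of pair $i$ is $\ell_i=d(s_i,t_i)$, and we put $\ell_v=\ell_i$ for $v\in\{s_i,t_i\}$. We assume that instances are feasible. After buying and contracting all zero-cost edges and discarding pairs whose ends coincide, we may also assume that all costs and lengths are positive.

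### 1.2 Overview of Results

The main theorem of [7] (Theorem 3.42 and Corollary 3.43 there) gives, for each $\gamma\ge2$, an implementation of Sample-Augment with ratio $\gamma+1+2\gamma/(\gamma-1)$. The best choice of $\gamma$ yields $4+2\sqrt2$. We prove the following for the same range of $\gamma$, and for arbitrary graphs and weights.

- A primal-dual algorithm that we call $\gamma$-Timed is a $(\gamma+1)$-approximation for Steiner Forest and is $(2+2/\gamma)$-strict.
- With this subroutine, Sample-Augment has expected cost at most $(\gamma+5/2+1/\gamma)\,OPT_{MRoB}$. This factor is below that of [7] for every $\gamma\geq 2$, and it equals 5 at $\gamma=2$.

| Analysis | Steiner forest ratio | Strictness | Best MRoB ratio |
|---|---|---|---|
| Gupta et al. [7] | $\gamma+1$ | $2+2/(\gamma-1)$ | 6.83 |
| Fleischer et al. [4] | 2 | 3 | 5 |
| This paper | $\gamma+1$ | $2+2/\gamma$ | 5 |

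Table 1: Three analyses of Sample-Augment, each with its own subroutine. Our ratio is less than the sum of the two middle entries because the two bounds are not tight simultaneously.

Our subroutine differs from that of [7] in one respect. There, the time for which a terminal stays active comes from a preliminary primal-dual run. Here it is a fixed multiple of the terminal's length. We thus reprove the guarantees of [7] for MRoB, but make no claim about that paper's particular subroutine or cost shares. Its results for other network design problems are not treated here.

### 1.3 Related Work

#### 1.3.1 Rent-or-Buy and Strict Cost Shares

Kumar, Gupta, and Roughgarden [10] gave the first constant-factor approximation for MRoB. Sample-Augment, strictness, and the idea of prolonging dual growth by a factor $\gamma$ are taken from [7], as is the argument of our Section 2. The strictness proof in [7] passes through seventeen lemmas and corollaries that relate several executions. Becchetti, Könemann, Leonardi, and Pál [3] obtained the ratio $4+2\sqrt2$ with a different subroutine.

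The simplest earlier proof that we know at this strength is due to Fleischer, Könemann, Leonardi, and Schäfer [4], whose ratio of 5 is also the best that we know. They assign two witness terminals to each edge built by the algorithm of [1]. By relating the executions with and without a pair, they show that the edges on the pair's path survive its removal unless it witnesses them. This gives the ratio 6. An unequal division of costs between witnesses, with a further argument, gives 5. Our proof needs no witnesses, no relation between executions, and no consistency in tie-breaking. Its strictness argument does not depend on which edges are used to connect terminals.

Gupta and Kumar [6] gave simple strict cost shares for a greedy algorithm, with larger constants. For a stronger form of strictness, they combined a timed primal-dual algorithm with shares defined by a separate greedy process, and matched up the two runs. We too define the shares outside the algorithm.

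#### 1.3.2 Steiner Forest

The primal-dual algorithm and the degree argument in Lemma 3.2 are due to Agrawal, Klein, and Ravi [1] and Goemans and Williamson [5]. Könemann, Leonardi, and Schäfer [9] introduced the activity times $\ell_v/2$. Our subroutine stretches their times by the factor $\gamma$ of [7], and we claim no novelty for it or for its cost bound. The longest pair in each optimal tree is also used for accounting in [6, 9].

Our classes of terminals correspond to the demand partition of [7] and the actively connected sets of [2, 8]. Lemma 3.3(a) is a form of the observation, used in [7, 8], that dual growth is compatible with contracting these classes. To our knowledge, the construction and induction of Section 4 are new.

### 1.4 Paper Organization

Section 2 reduces MRoB to a deterministic inequality about Steiner forests. Section 3 presents the subroutine and the facts that we need about a single execution. Section 4 proves strictness and the main theorem. Section 5 lists two open questions.

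## 2 The Sampling Framework

This section reproves the reduction of [7], in a form that keeps buying and renting costs together. Fix a deterministic Steiner Forest algorithm, and let $F(S)$ be its output on the set $S$ of pairs.

> 1. (*Sampling step*) Put each pair $i$ into $S$ independently, with probability $p_i=\min\{1,w_i/M\}$.
> 2. (*Subproblem step*) Buy $F(S)$.
> 3. (*Augmentation step*) Route each remaining pair on a shortest path of $G/F(S)$, renting as needed.

Figure 1: The Sample-Augment algorithm of [7].

Define the *augmentation distance* of pair $i$ by
$$r_i(S)=d_{G/F(S\setminus\{i\})}(s_i,t_i).$$

**Definition 2.1 ([7])** The algorithm is *$\beta$-strict* if, for every instance, the pairs $i\in S$ can be given nonnegative cost shares $\chi_i$ with $\sum_i\chi_i\le OPT(S)$ and $r_i(S)\le\beta\chi_i$. Equivalently, $\sum_{i\in S}r_i(S)\le\beta\cdot OPT(S)$.

**Lemma 2.2** *Suppose that every set $S$ of pairs satisfies*
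$$c(F(S))+\sum_{i\in S}r_i(S)\le\rho\cdot OPT(S).\tag{1}$$
*Then Sample-Augment has expected cost at most $\rho\cdot OPT_{MRoB}$.*

*Proof:* Pair $i$ pays rent $w_ir_i(S)$ if $i\notin S$, and nothing otherwise. The value $r_i(S)$ is independent of whether $i\in S$, and $(1-p_i)w_i\le Mp_i$. Hence the expected rent of pair $i$ is at most $M\,\mathbf E[\mathbf 1_{i\in S}\,r_i(S)]$. By (1), the expected total cost is at most $\rho M\,\mathbf E[OPT(S)]$.

Suppose an optimal MRoB solution buys the edge set $B$ and rents the edge set $P_i$ for pair $i$. Then $B\cup\bigcup_{i\in S}P_i$ connects every pair in $S$, so
$$M\,\mathbf E[OPT(S)]\le M\,c(B)+\sum_iMp_i\,c(P_i)\le OPT_{MRoB}.\qquad\blacksquare$$

## 3 The Steiner Forest Subroutine

Subsection 3.1 describes the subroutine, Subsection 3.2 bounds its cost, and Subsection 3.3 shows that it separates its classes of terminals. Throughout, $\gamma\ge2$ is fixed, and $\delta(U)$ is the set of edges with exactly one end in $U$.

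### 3.1 The $\gamma$-Timed Algorithm

The algorithm maintains a forest $Z$, whose components are called *clusters*, and a *load* on each edge. A terminal $v$ of $S$ is *alive* at time $\tau$ if $\tau<\gamma\ell_v/2$. A cluster is *active* if it contains an alive terminal. Two terminals *meet* if at some time both are alive and lie in the same cluster.

> 1. At time 0, every vertex is its own cluster and all loads are 0.
> 2. While some terminal is alive, advance time. Raise the load of each edge $e$ at a rate equal to the number of active clusters $U$ with $e\in\delta(U)$. Whenever an edge $e$ between distinct clusters has load $c_e$, add it to $Z$. Edges are added one at a time, with ties broken by any deterministic rule.
> 3. Output the union $F(S)$ of the paths in $Z$ between terminals that meet.

Figure 2: The $\gamma$-Timed algorithm.

The rates change only when clusters merge or terminals die, so the algorithm runs in polynomial time. An edge inside a cluster gains no load. Thus no load exceeds the cost of its edge, and every edge of $Z$ has load equal to its cost.

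**Lemma 3.1** *Let $W$ be a walk in $G$, and let $n(\tau)$ be the number of clusters active at time $\tau$ that $W$ visits. For every $\theta\ge0$,*
$$\int_0^\theta 2\,(n(\tau)-1)\,d\tau\le c(W).$$

*Proof:* Suppose $n(\tau)\ge2$. The walk crosses the boundary of each of these clusters at least once, and at least twice if the cluster contains neither end of $W$. So the total load of $W$, counted with multiplicity, grows at rate at least $2(n(\tau)-1)$. This is trivially true when $n(\tau)\le1$ as well. The total load never exceeds $c(W)$. ■

In particular, $s_i$ and $t_i$ meet for every $i\in S$. Otherwise a shortest $s_i$-$t_i$ path would visit two active clusters until time $\gamma\ell_i/2$, giving $\gamma\ell_i\le\ell_i$. Hence $F(S)$ is feasible.

### 3.2 Bounding the Cost of the Forest

Fix an optimal Steiner forest for $S$, and let $T$ range over its trees that contain a pair. In each $T$, designate one pair of maximum length as its *longest pair*, and call that length $\ell_T$. Note that $\ell_T\le c(T)$.

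Let $W_T$ be a walk between the ends of the longest pair that follows their path in $T$ and tours each subtree hanging from this path. It visits all of $T$, using the edges of the path once and the other edges twice. Thus
$$c(W_T)\le2c(T)-\ell_T.\tag{2}$$

**Lemma 3.2** *The output of $\gamma$-Timed satisfies*
$$c(F(S))\le\sum_T\big(2c(T)+(\gamma-1)\ell_T\big).$$

*Proof:* Let $N(\tau)$ be the number of active clusters at time $\tau$. These and the inactive clusters are subtrees of the final forest $Z$, so the edges of $F(S)$ between clusters form a forest on the clusters.

No inactive cluster $U$ has degree 1 in this forest. Indeed, the terminals in $U$ are dead, so every terminal that they ever meet is already in $U$. A path from Step 3 that crosses $\delta(U)$ therefore has both ends outside $U$, and uses two edges of $\delta(U)$.

Discard the inactive clusters of degree 0. Since a forest has average degree at most 2, the degrees of the active clusters sum to at most $2N(\tau)$. This sum is the rate at which $F(S)$ gains load, so $c(F(S))\le\int_0^\infty 2N(\tau)\,d\tau$.

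Every cluster active at time $\tau$ is visited by some $W_T$ with $\tau<\gamma\ell_T/2$. Applying Lemma 3.1 to each $W_T$ with $\theta=\gamma\ell_T/2$ gives
$$\int_0^\infty 2N(\tau)\,d\tau\le\sum_T\big(c(W_T)+\gamma\ell_T\big).$$
Now use (2). ■

### 3.3 The Moat Distance

Let $\sim$ be the equivalence relation on the terminals of $S$ generated by meeting. Let $h$ be shortest-path distance in $G$ after a zero-cost edge is added between every two terminals that meet. Since $F(S)$ connects such terminals, we have $d_{G/F(S)}\le h\le d$. Apart from this, the next lemma is all that our strictness proof uses about the algorithm.

**Lemma 3.3** *There is a pseudometric $m$ on $V$ with the following properties.*

*(a) $m\le h/\gamma$. In particular, $m$ vanishes between equivalent terminals.*

*(b) If $a,v$ are terminals of $S$ with $a\not\sim v$ and $\ell_a\ge\ell_v$, then $m(a,v)\ge\ell_v$.*

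*(c) If $a,b,v$ are terminals of $S$ with $a\not\sim v$, $b\not\sim v$ and $\ell_a,\ell_b\ge\ell_v$, then*
$$m(a,b)\le m(a,v)+m(v,b)-\ell_v.$$

*Proof:* The alive terminals of a cluster all belong to one class of $\sim$. If the cluster of vertex $a$ is active at time $\tau$, let $\phi_\tau(a)$ be the unit vector indexed by that class. Otherwise let $\phi_\tau(a)=0$. Define the *moat distance*
$$m(a,b)=\frac1\gamma\int_0^\infty\|\phi_\tau(a)-\phi_\tau(b)\|_1\,d\tau.$$

For an edge $e=(a,b)$, the integrand is at most the rate at which $e$ gains load, so $\gamma\, m(a,b)\le c_e$. If terminals $a$ and $b$ meet, then $m(a,b)=0$: before they meet, both are alive and carry the vector of their common class, and afterward they share a cluster. The triangle inequality now gives (a).

For (b) and (c), the terminals concerned are all alive during $[0,\gamma\ell_v/2)$. On this interval the integrands of $m(a,v)$ and $m(v,b)$ equal 2, while that of $m(a,b)$ is at most 2. This proves (b). Together with the triangle inequality at later times, it also proves (c). ■

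## 4 Strict Cost Shares

Fix $S$ and one tree $T$ of the optimal forest. Subsection 4.1 divides a budget among the pairs in $T$, without reference to any execution of the algorithm. Subsection 4.2 shows that this division pays for their augmentation distances. Subsection 4.3 sums over the trees.

### 4.1 Defining the Shares

List the terminals of $T$ along $W_T$. The two ends of the longest pair go first and last, and the other terminals appear in order of first visit, with ties broken arbitrarily. Give the gap between each two neighbors $a,b$ the *budget*
$$\lambda(a,b)=\lambda(b,a)=(1+1/\gamma)\,d(a,b).$$
These budgets total at most $(1+1/\gamma)\,c(W_T)$.

Now delete all pairs except the longest from the list, in order of nondecreasing length, deleting $s_i$ and then $t_i$. When a terminal $v$ with current neighbors $a,b$ is deleted, it takes the *share*
$$\min\{\lambda(a,v),\ \lambda(v,b),\ \ell_v\}$$
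out of the combined budget of its two gaps. The new gap keeps the remainder:
$$\lambda(a,b)=\max\{\lambda(a,v),\ \lambda(v,b),\ \lambda(a,v)+\lambda(v,b)-\ell_v\}.\tag{3}$$
The share $\sigma_i$ of a deleted pair is the sum of the shares of its terminals. The share of the longest pair is the budget of the one gap left at the end. No budget is created or lost, so
$$\sum_{i\text{ in }T}\sigma_i\le(1+1/\gamma)\,c(W_T).\tag{4}$$

### 4.2 Bounding the Augmentation Distances

Fix a pair $i$ in $T$, and write $s=s_i$ and $t=t_i$. In this subsection, $\sim$, $h$ and $m$ refer to the execution of $\gamma$-Timed on $S\setminus\{i\}$. Thus
$$r_i(S)\le h(s,t)\le\ell_i.$$
Call the terminals other than $s$ and $t$ *ordinary*. For ordinary $u$, put $m'(u,b)=m(u,b)$ if $b$ is ordinary, and $m'(u,b)=0$ if $b\in\{s,t\}$.

The idea is that a gap between ordinary terminals holds enough to pay for its $h$-length, plus a reserve equal to its $m$-length. If a deleted terminal $v$ is equivalent to a neighbor, then one of its two gaps needs no budget. If it is not, then Lemma 3.3(c) releases $\ell_v$ from the reserve. In both cases we can afford the share of $v$. To cover the gaps at $s$ and $t$ too, the invariant lets an ordinary terminal $u$ stand in for one end of a gap.

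**Lemma 4.1** *At every stage at which $s$ and $t$ are both in the list, any neighbors $a,b$ (in either order) and any ordinary terminal $u$ in the list satisfy*
$$h(a,b)+m'(u,b)\le\lambda(a,b)+h(a,u).\tag{5}$$

*Proof:* Initially (5) holds because $h(a,b)\le d(a,b)$ and, by Lemma 3.3(a),
$$m'(u,b)\le h(u,b)/\gamma\le h(a,u)+d(a,b)/\gamma.$$

For the inductive step, we need only consider the gap between $a$ and $b$ created by deleting an ordinary terminal $v$. Every terminal left in the list has length at least $\ell_v$. Apply the inductive hypothesis to $(a,v)$ with $u$, and to $(v,b)$ with $v$ in the role of $u$:
$$h(a,v)+m(u,v)\le\lambda(a,v)+h(a,u),\tag{6}$$
$$h(v,b)+m'(v,b)\le\lambda(v,b).\tag{7}$$
There is one case for each term of the maximum in (3).

- If $b$ is ordinary and $v\sim b$, then the left sides of (5) and (6) are equal. So (5) follows from (6).
- If $v\sim u$, then $h(a,b)\le h(a,u)+h(v,b)$ and $m'(u,b)=m'(v,b)$. So (5) follows from (7).
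- Otherwise $m'(u,b)\le m(u,v)+m'(v,b)-\ell_v$, by Lemma 3.3(c) if $b$ is ordinary and by Lemma 3.3(b) if it is not. Since $h(a,b)\le h(a,v)+h(v,b)$, (5) follows from the sum of (6) and (7). ■

We note two consequences, valid at the same stages. Taking $u=a$ in (5) and using symmetry gives
$$h(a,b)\le\lambda(a,b)\quad\text{for neighbors }a,b\text{ of which at least one is ordinary.}\tag{8}$$
Moreover,
$$h(s,t)\le2\lambda(s,t)\quad\text{if }s\text{ and }t\text{ are neighbors.}\tag{9}$$
This is clear if they were neighbors initially. Otherwise their gap arose from deleting an ordinary terminal $v$, and (8) and (3) give $h(s,t)\le\lambda(s,v)+\lambda(v,t)\le2\lambda(s,t)$.

**Lemma 4.2** *If $i$ is the longest pair of $T$, then $r_i(S)\le\sigma_i+\ell_T/2$. Otherwise $r_i(S)\le\sigma_i$.*

*Proof:* For the longest pair, (9) gives $h(s,t)\le\min\{2\sigma_i,\ell_T\}\le\sigma_i+\ell_T/2$.

For any other pair, consider the list just before $s$ is deleted. Let $x=\lambda(s,u)$ be the smaller budget of the two gaps at $s$, and let $x'=\lambda(t,u')$ be the smaller budget of the two gaps at $t$. By (3), deleting $s$ does not decrease the budgets next to $t$. Hence
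$$\sigma_i\ge\min\{x,\ell_i\}+\min\{x',\ell_i\}\ge\min\{x+x',\ell_i\}.$$
Since $h(s,t)\le\ell_i$, it suffices to show that $h(s,t)\le x+x'$.

- If neither $u$ nor $u'$ is ordinary, then $x=x'=\lambda(s,t)$, and the claim is (9).
- If exactly one is ordinary, say $u$, then $x'=\lambda(s,t)$. By (5) and (8), $h(s,t)\le x'+h(s,u)\le x'+x$.
- If both are ordinary, then $h(s,u)\le x$ and $h(t,u')\le x'$ by (8). This proves the claim if $u\sim u'$. Otherwise, since $\ell_u,\ell_{u'}\ge\ell_i$, parts (a) and (b) of Lemma 3.3 give
$$\gamma\ell_i\le h(u,u')\le x+\ell_i+x'.$$
As $\gamma\ge2$, we obtain $x+x'\ge\ell_i\ge h(s,t)$. ■

### 4.3 A 5-Approximation Algorithm for MRoB

**Theorem 4.3** *For every $\gamma\ge2$, the $\gamma$-Timed algorithm is a $(2+2/\gamma)$-strict $(\gamma+1)$-approximation algorithm for Steiner Forest. With this subroutine, Sample-Augment has expected cost at most $(\gamma+5/2+1/\gamma)\,OPT_{MRoB}$ on every MRoB instance.*

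*Proof:* Lemma 4.2, (4) and (2) give
$$\sum_{i\in S}r_i(S)\le\sum_T\left[\Big(2+\frac2\gamma\Big)c(T)-\Big(\frac12+\frac1\gamma\Big)\ell_T\right].\tag{10}$$
Since $\sum_Tc(T)=OPT(S)$, this proves strictness. The ratio $\gamma+1$ follows from Lemma 3.2 and $\ell_T\le c(T)$.

Adding the bound of Lemma 3.2 to (10) yields
$$c(F(S))+\sum_{i\in S}r_i(S)\le\sum_T\left[\Big(4+\frac2\gamma\Big)c(T)+\Big(\gamma-\frac32-\frac1\gamma\Big)\ell_T\right].$$
The coefficient of $\ell_T$ is nonnegative for $\gamma\ge2$. Using $\ell_T\le c(T)$ again, we obtain (1) with $\rho=\gamma+5/2+1/\gamma$. Lemma 2.2 completes the proof. ■

**Corollary 4.4** *Sample-Augment with the 2-Timed subroutine is a randomized 5-approximation algorithm for MRoB.*

## 5 Future Directions

1. Can the ratio 5 be improved? We bound the cost of the forest and the augmentation distances along the same walks $W_T$, but our two bounds interact only through the lengths $\ell_T$.

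2. Lemma 4.1 allows two terminals to be missing from the execution. Is there an equally short invariant when an arbitrary set of pairs is missing? It could simplify the stronger strictness theorem of [6], which is used for stochastic Steiner forest.
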